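# DEPTH ADDS DEGREES: THE NEURAL PATH KERNEL OF RANDOM GATES AT FINITE WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The neural path kernel of a ReLU network is a product of layer kernels, so a few gates generate a great many path features. We ask what these features are worth before the gates are trained. We consider bias-free fully connected networks with Gaussian weights and a fixed number, at least two, of hidden layers. Inputs are uniform on the sphere in dimension $d\to\infty$, and the widths are polynomial in $d$ and much larger than $d$.

For interpolation, the capacity is the number of paths, up to logarithmic factors. For generalisation, it is not. A layer of width $d^\alpha$, with $\alpha$ not an integer, contributes $\lfloor\alpha\rfloor$ polynomial degrees, rounded down to an odd number in the first layer. The input contributes one degree. Given $d^\beta$ examples with $1\le m<\beta<m+1$, ridge regression learns degree $m$ if and only if $m$ is at most the sum of these contributions. The negative half covers every ridge at least $1$, and every ridge including $0$ in the interpolation regime.

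## 1 INTRODUCTION

In the neural path framework of Lakshminarayanan and Singh (2020), the gates of a ReLU network define one *neural path feature* (NPF) for each path. Their kernel is the *neural path kernel* (NPK). The paper *Deep Learning is Composite Kernel Learning*, cited below as CKL, observes that the NPK of a fully connected network is a product with one factor per layer. It credits this structure for the good performance of untrained gates. It attributes their remaining gap to infinite-width kernels to finite width.

This leaves a quantitative question.

> *How wide must random layers be for their product kernel to learn as well as an infinite-width kernel?*

With one hidden layer, counting features gives the answer. Independent random features match their limiting kernel once they sufficiently outnumber the examples (Mei et al., 2022). So do the $dw$ features of a single gated layer of width $w$ (Montanari and Zhong, 2022). In these models, enough features to interpolate is also enough to reach infinite-width performance.

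With $L$ layers there are $dw^L$ features, but they are built from only $Lw$ gates. The gates of each layer also depend on all earlier layers. It is therefore unclear whether to count gates or paths. We show that neither count gives the answer.

### 1.1 CONTRIBUTIONS IN THIS WORK

All results concern Gaussian weights, fixed $L\ge2$, uniform inputs on the sphere, and the widths specified in Section 2. For this summary, let layer $l$ have width $d^{\alpha_l}$, with $\alpha_l>1$ not an integer. Put $\iota=1$ if the value network receives the input, and $\iota=0$ in the 'all-ones' mode of CKL.

• **Interpolation:** The NPK matrix is invertible, with an inverse-polylogarithmic lower bound on its eigenvalues, for up to $P/\mathrm{polylog}(d)$ examples. Here $P=d^{\iota+\sum_l\alpha_l}$ is the number of NPFs.

• **Generalisation:** Let $k_1$ be the largest odd integer below $\alpha_1$, and put
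$$k^*=\iota+k_1+\sum_{l\ge2}\lfloor\alpha_l\rfloor .$$
Take $d^\beta$ examples with $1\le m<\beta<m+1$.

1. If $m\le k^*$, ridge regression with a logarithmic ridge recovers the part of any target of degree at most $m$. This is the infinite-width benchmark.
2. If $m>k^*$, ridge regression does no better than predicting zero on any spherical harmonic of degree $m$. This holds for every ridge at least $1$, and for every ridge in the interpolation regime above.

**Message:** Interpolation is governed by the sum of the width exponents, and generalisation by the sum of their integer parts. Depth can reduce the required width from about $d^m$ to about $d^{m/L}$, but fractional parts of the exponents do not accumulate across layers.

**Organisation:** Sections 2 and 3 give the setting and three preliminary facts. Section 4 identifies the degrees supplied by the product kernel. Section 5 states the main results, and Section 6 works through an example. All proofs are in the appendix.

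## 2 ARCHITECTURE AND DATA

We write $d$ for the input dimension, which CKL calls $d_{\rm in}$. The number $L\ge2$ of hidden layers is fixed, and all limits are as $d\to\infty$.

**Feature network:** Let the $\theta_{l,i}$ be independent standard Gaussian vectors. Put $z_0(x)=x$. For $l\in[L]$ and $i\in[w_l]$, put
$$q_l(x,i)=\langle\theta_{l,i},z_{l-1}(x)\rangle,\qquad G_l(x,i)=\mathbf 1_{\{q_l(x,i)>0\}},\qquad z_l(x,i)=\sqrt{2/w_l}\;q_l(x,i)\,G_l(x,i).$$
These gates stay fixed, as in the fixed random regime of CKL.

**Definition 2.1** (Composite Degree). *Write $a\ll b$ for $a/b\to0$. We assume throughout that there are fixed integers $k_1,\dots,k_L\ge1$, with $k_1$ odd, such that*
$$d^{k_1}\ll w_1\ll d^{k_1+2},\qquad d^{k_l}\ll w_l\ll d^{k_l+1}\quad(2\le l\le L).$$
*The composite degree is $k^*=\iota+k_1+\dots+k_L$.*

The first layer is special because $G_1(x,i)-\frac12$ is an odd function of $x$.

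**Data:** The pairs $(x_s,y_s)_{s=1}^n$ are i.i.d. and independent of the network. Each $x_s$ is uniform on the unit sphere $\mathbb S\subset\mathbb R^d$, and $\mathbb Ey^2=O(1)$. The target is $f(x)=\mathbb E[y\mid x]$, and it may vary with $d$.

**Notation 2.1.** We use $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the norm of $L^2(\mathbb S)$. For a random quantity $X$, we write $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. The space $\mathcal Y_j$ of spherical harmonics of degree $j$ has dimension $N_j$, with $N_j\asymp d^j$ for fixed $j$. Its orthogonal projection is $\Pi_j$, and $\Pi_{\le m}=\sum_{j\le m}\Pi_j$.

## 3 NEURAL PATH FEATURES AND BASE KERNELS

**Definition 3.1** (Normalised NPF and NPK). *Let $\phi_0(x)=x$ if $\iota=1$, and $\phi_0(x)=1$ if $\iota=0$. Let $\phi_l(x)=G_l(x,\cdot)/\sqrt{w_l}$ for $l\ge1$. Define*
$$\phi=\phi_0\otimes\dots\otimes\phi_L,\qquad H_l(x,x')=\langle\phi_l(x),\phi_l(x')\rangle,\qquad H=\prod_{l=0}^LH_l .$$

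The vector $\phi$ has $P=d^\iota w_1\cdots w_L$ coordinates, and $H(x,x)\le1$. Up to a constant factor, $H$ is the kernel in Lemma 4.1 of CKL. We write $F_v(x)=\langle v,\phi(x)\rangle$ for $v\in\mathbb R^P$.

**Definition 3.2** (Ridge Regression). *Let $\mathbf H=(H(x_s,x_{s'}))_{s,s'\le n}$ and $\mathbf y=(y_s)_{s\le n}$. For $\lambda\ge0$ with $\mathbf H+\lambda I$ invertible, put*
$$\hat f_\lambda(x)=\sum_sH(x,x_s)\big((\mathbf H+\lambda I)^{-1}\mathbf y\big)_s .$$
*Let $\mathcal H$ be the integral operator of $H$ on $L^2(\mathbb S)$, and put $S_\gamma=\mathcal H(\mathcal H+\gamma)^{-1}$ for $\gamma>0$.*

Note that $\operatorname{tr}\mathcal H\le1$ and $0\preceq S_\gamma\preceq I$. Moreover,
$$\langle f,(I-S_\gamma)f\rangle=\min_v\big(\|f-F_v\|^2+\gamma|v|^2\big),\tag{1}$$
and the minimiser satisfies $F_v=S_\gamma f$.

The next three facts are of a standard kind. The first uses the arc-cosine maps
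$$\kappa(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{\pi},\qquad \kappa_0(t)=\frac{\pi-\arccos t}{2\pi}.$$

**Proposition 3.1** (Concentration). *Let $x,x'\in\mathbb S$ have $t_0=\langle x,x'\rangle\in[-\frac12,\frac12]$, and put $t_l=\kappa(t_{l-1})$. For each fixed $r$ and each $l\in[L]$, the three quantities*
$$|z_l(x)|^2-1,\qquad\langle z_l(x),z_l(x')\rangle-t_l,\qquad H_l(x,x')-\kappa_0(t_{l-1})$$
*are $O(d^{-1/2})$ in $\|\cdot\|_r$, uniformly in $x$ and $x'$.*

**Proposition 3.2** (Isotropy). *Let $Q$ be a random operator on $L^2(\mathbb S)$ with $0\preceq Q\preceq I$, whose law is invariant under orthogonal transformations of the input. Then*
$$\mathbb EQ=\sum_j\frac{\mathbb E\operatorname{tr}(\Pi_jQ)}{N_j}\,\Pi_j .$$
*This applies in particular to $\mathcal H$ and $S_\gamma$.*

**Proposition 3.3** (Population Filter). *For $\lambda\ge1$ and $\gamma=\lambda/(n+1)$, we have $\mathbb E\|\hat f_\lambda-S_\gamma f\|^2\le3\,\mathbb Ey^2/\lambda$.*

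## 4 NEURAL PATH KERNEL: DEGREES ADD ACROSS LAYERS

**Definition 4.1** (Carrying a Degree). *A random vector-valued map $u$ on $\mathbb S$ carries degree $a$ if there is a matrix $A$, depending only on the weights, such that for uniform $x$ and every fixed $r$,*
$$\|Au(x)-x^{\otimes a}\|_r\to0,\qquad\|A\|_r=O(d^{a/2}).$$
*We call $A$ a decoder.*

If $u$ and $u'$ carry degrees $a$ and $a'$, then $u\otimes u'$ carries degree $a+a'$. To see this, use the decoder $A\otimes A'$ and Hölder's inequality. No independence between $u$ and $u'$ is needed.

**Lemma 4.1** (Degrees of One Layer). *The map $\phi_1$ carries the degrees $0,1,3,5,\dots,k_1$. For $l\ge2$, the map $\phi_l$ carries every degree from $0$ to $k_l$.*

**Lemma 4.2** (Up to the Composite Degree). *Fix $j\le k^*$. Uniformly over unit $f\in\mathcal Y_j$ and $\gamma>0$,*
$$\mathbb E\min_v\big(\|f-F_v\|^2+\gamma|v|^2\big)\le o(1)+O\big(\gamma\,d^{\max(j,1)}\big).$$

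**Lemma 4.3** (Beyond the Composite Degree). *Fix $j>k^*$ and $\epsilon>0$. For any deterministic unit $f\in\mathcal Y_j$,*
$$\inf\big\{\|f-F_v\|^2:\ |v|^2\le d^{\,j+1-\epsilon}\big\}\to1\quad\text{in probability.}$$

Lemma 4.3 does not follow from counting features, since $P$ may be far larger than $N_j$. Its proof shows that, after Gaussian smoothing, a path feature nearly factorises into its smoothed gates. The degree $j$ is then shared among the layers, so some layer must supply more than $k_l$. That layer has too few gates to span its share. The degree-$j$ parts of the NPFs consequently lie close, in mean square, to one subspace of dimension $o(d^j)$.

## 5 MAIN THEORETICAL RESULTS

The setting is that of Section 2, in either input mode.

**Theorem 5.1** (Interpolation). *There is a constant $c>0$, depending only on $L$, with the following property. If $n\le P/(\log d)^{4L+4}$, then with probability tending to one,*
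$$\lambda_{\min}(\mathbf H)\ge c\,(\log d)^{-2L-2}.$$

Since $\operatorname{rank}\mathbf H\le P$, the range of $n$ is optimal up to the logarithmic factor.

**Theorem 5.2** (Generalisation). *Fix an integer $m\ge1$ and $\beta\in(m,m+1)$, and let $n=\lfloor d^\beta\rfloor$.*

*(i) Let $\lambda=\log d$. If $m\le k^*$, then for every target $f$,*
$$\mathbb E\|\hat f_\lambda-\Pi_{\le m}f\|^2\to0 .$$
*If $m>k^*$, the same holds for targets with $\Pi_jf=0$ for all $k^*<j\le m$.*

*(ii) If $m>k^*$ and $f\in\mathcal Y_m$ has unit norm, then*
$$\inf_{\lambda\ge1}\|\hat f_\lambda-f\|^2\to1\quad\text{in probability.}$$
*If also $n\le P/(\log d)^{4L+4}$, the infimum may be taken over all $\lambda\ge0$.*

**Corollary 5.1** (Unlimited Data). *Let $\Pi_V$ be the projection onto the span of the NPFs. If $P\ll d^{k^*+1}$, then $\mathbb E\|\Pi_Vf-\Pi_{\le k^*}f\|^2\to0$ for every deterministic $f$ of bounded norm.*

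• **The benchmark:** Non-degenerate rotation-invariant kernels learn exactly $\Pi_{\le m}f$ at this sample size (Ghorbani et al., 2021). No width can do better. Indeed, apply Proposition 3.2 to the projection onto the span of the $n$ functions $H(\cdot,x_s)$, and use $n\ll N_{m+1}$.

• **Critical width:** For equal widths, let $k$ be the least positive integer with
$$\iota+Lk-\mathbf 1_{\{k\text{ even}\}}\ge m.$$
Among the widths covered by Definition 2.1, the benchmark is met when $w\gg d^k$ and missed, in the sense of part (ii), when $w\ll d^k$. There are no logarithmic factors in this threshold.

• **Depth is degree:** If $d\ll w\ll d^{1+1/L}$, Corollary 5.1 says that the NPFs approximate precisely the part of a fixed target of degree at most $L+\iota$. Every bias-free value network outputs some $F_v$. This limit therefore holds however the value network is trained and however its masks are ordered.

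• **All-ones input:** Replacing the input of the value network by a constant lowers $k^*$ by exactly one. It leaves part (i) unchanged whenever $m$ is strictly below the composite degree of the standard mode.

• **Scope:** The positive results concern linear models on the NPFs. They do not assert that a value network of the same width, which can have far fewer than $P$ weights, attains the same performance.

## 6 A WORKED EXAMPLE

Take four hidden layers, as in the fully connected experiments of CKL, with standard input and equal widths $d^\alpha$. The table evaluates the formulas above; it does not report experiments.

| Width | Paths $P$ | Largest $m$ with $d^m\ll P$ | Composite degree $k^*$ |
|---|---|---|---|
| $d^{1.1}$ | $d^{5.4}$ | 5 | 5 |
| $d^{1.9}$ | $d^{8.6}$ | 8 | 5 |
| $d^{2.4}$ | $d^{10.6}$ | 10 | 8 |
| $d^{3.1}$ | $d^{13.4}$ | 13 | 13 |

1. *Few gates can be enough.* In the first row, $4d^{1.1}$ gates meet the benchmark at $n=d^{5.9}$, although there are too few paths to interpolate.

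2. *Many paths can be too few.* In the second row, take $n=d^{6.5}$. There are $d^{2.1}$ paths per example, and every labelling can be interpolated. Yet no choice of ridge learns any fixed fraction of a degree-6 harmonic.

## 7 RELATED AND FUTURE WORK

The product formula and the all-ones mode come from CKL, and also appear in Lakshminarayanan et al. (2022). The closest quantitative results have one hidden layer. Ghorbani et al. (2021) determine the degrees approximated by random feature and neural tangent models. Mei et al. (2022) treat finitely many examples and independent features. Montanari and Zhong (2022) prove interpolation and agreement with the infinite-width kernel when $dw$ exceeds $n$ by logarithmic factors. With ReLU, their features are the NPFs for $L=1$, a model also studied by Fiat et al. (2019).

Theorem 5.1 extends the interpolation statement to every fixed depth. Theorem 5.2 shows that the accompanying generalisation statement fails with depth, and gives the criterion that replaces it. Eigenvalue bounds for deep tangent kernels, such as that of Bombari et al. (2022), cannot go beyond as many examples as there are weights. Neyshabur et al. (2016) ask when the path features have a span of full dimension. In our setting, Theorem 5.1 gives full dimension up to a logarithmic factor.

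Several ingredients are borrowed. Proposition 3.1 follows Cho and Saul (2009) and Daniely et al. (2016). The leave-one-out proof of Proposition 3.3 is in the style of Zhang (2003). Inverting a random ReLU layer by its transpose is due to Arora et al. (2015). Representing polynomials by weighted averages of random neurons is standard; see Yehudai and Shamir (2019). Products of independent sample averages are studied as Monte Carlo estimators by Kuntz et al. (2022).

Two questions remain open.

1. *Larger norms.* Lemma 4.3 stops at squared norm $d^{j+1-\epsilon}$. We expect Corollary 5.1 to hold without its condition on $P$, but we have not proved this. It would remove the restriction on the ridge in Theorem 5.2(ii), and settle the degrees strictly between $k^*$ and $m$.

2. *Other architectures.* The kernels of residual and convolutional networks in CKL involve sums as well as products. Their composite degrees are not determined here.

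## 8 CONCLUSION

For random fully connected gates on high-dimensional spherical data, the product structure of the NPK has a measurable value. Widths multiply in the interpolation capacity. In ridge regression, each layer contributes a whole number of degrees, and these numbers add. A network can therefore match an infinite-width kernel without having enough paths to interpolate, and it can interpolate with paths to spare while falling short of that kernel.

## APPENDIX A: STANDARD TOOLS

**(T1) Marcinkiewicz–Zygmund inequality.** For i.i.d. random vectors $X_i$ in a Euclidean space and $r\ge2$,
$$\Big\|\frac1w\sum_{i=1}^wX_i-\mathbb EX_1\Big\|_r\le C_rw^{-1/2}\|X_1\|_r ,$$
where $C_r$ does not depend on the dimension.

**(T2) Hypercontractivity.** A polynomial $g$ of degree at most $a$ in standard Gaussian variables satisfies $\|g\|_r\le(r-1)^{a/2}\|g\|_2$ for $r\ge2$. By Minkowski's inequality, this also holds for vector-valued polynomials.

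**(T3) Matrix Chernoff bound** (Tropp, 2012). Let $X_i$ be independent $n\times n$ matrices with $0\preceq X_i\preceq RI$ and $\sum_i\mathbb EX_i\succeq\mu I$. Then
$$\Pr\Big(\lambda_{\min}\Big(\sum_iX_i\Big)\le\mu/2\Big)\le ne^{-\mu/(8R)} .$$

**(T4) Spherical harmonics.** The $\mathcal Y_j$ are pairwise inequivalent irreducible representations of $O(d)$, and $N_j$ is non-decreasing in $j$. The elements of $\mathcal Y_j$ are the functions $\langle M,x^{\otimes j}\rangle$ with $M$ symmetric and traceless. Such a function has squared norm
$$\frac{j!\,|M|^2}{d(d+2)\cdots(d+2j-2)} .$$
As a polynomial on $\mathbb R^d$, it is a linear combination of Hermite polynomials of total degree exactly $j$.

## APPENDIX B: PROOFS FOR SECTION 3

**Proof of Proposition 3.1.** Use induction on $l$, and condition on the earlier layers. Write $z=z_{l-1}(x)$ and $z'=z_{l-1}(x')$, and let $\hat t$ be their cosine.

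The quantities $|z_l(x)|^2$, $\langle z_l(x),z_l(x')\rangle$ and $H_l(x,x')$ are averages of $w_l\ge d$ i.i.d. terms. Their conditional means are $|z|^2$, $|z||z'|\kappa(\hat t)$ and $\kappa_0(\hat t)$. The last two are read as zero if $z$ or $z'$ vanishes. By (T1) and the inductive moment bounds, each average is within $O(d^{-1/2})$ of its conditional mean in every $\|\cdot\|_r$.

The map $\kappa$ sends $(-1,1)$ into $(0,1)$, so $t_{l-1}$ stays in a compact subset of $(-1,1)$. As functions of the Gram matrix of $(z,z')$, the conditional means are therefore Lipschitz near the matrix with diagonal $1$ and off-diagonal $t_{l-1}$. They also grow at most linearly. Hence each differs from its value at that matrix by at most a constant times the deviation of the Gram matrix. This deviation is $O(d^{-1/2})$ in every $\|\cdot\|_r$, by induction. ∎

**Proof of Proposition 3.2.** The self-adjoint operator $\mathbb EQ$ commutes with $O(d)$. By (T4) and Schur's lemma, it acts as a scalar on each $\mathcal Y_j$. Taking traces identifies the scalar.

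Applying an orthogonal map to the input has the same effect on the gates as applying its inverse to the vectors $\theta_{1,i}$. This preserves their law, and it leaves $H_0$ unchanged. So $\mathcal H$ and $S_\gamma$ have invariant laws. ∎

**Proof of Proposition 3.3.** Condition on the network, and add one independent example. Put $N=n+1$. In this proof, $\mathbf y$ and $\mathbf H=\Phi\Phi^\top$ refer to all $N$ examples, where $\Phi$ has rows $\phi(x_s)^\top$.

Let $v$ be the minimiser in (1), and put $b_s=y_s-F_v(x_s)$. Optimality gives $N\,\mathbb E[b_s\phi(x_s)]=\lambda v$. Comparison with $v=0$ gives $\mathbb Eb_s^2\le\mathbb Ey^2$.

The vector $\tilde e=\lambda(\mathbf H+\lambda I)^{-1}\mathbf y$ satisfies $|\tilde e|\le|\mathbf y|$ and
$$\tilde e-b=(\mathbf H+\lambda I)^{-1}\Phi\,(\lambda v-\Phi^\top b).$$
The matrix on the right has operator norm at most $1/(2\sqrt\lambda)$. The vector on the right is a sum of $N$ centred i.i.d. terms, each with second moment at most $\mathbb Ey^2$. Thus $\mathbb E|\tilde e-b|^2\le N\,\mathbb Ey^2/(4\lambda)$.

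Let $e_s$ be the residual at example $s$ of the predictor trained on the other $n$ examples. Block inversion gives
$$e_s=\frac{\tilde e_s}{\lambda\,((\mathbf H+\lambda I)^{-1})_{ss}} .$$
The denominator lies in $[\lambda/(\lambda+1),1]$, because $\mathbf H_{ss}\le1$. Hence $|e-\tilde e|\le|\mathbf y|/\lambda$, and
$$\mathbb E|e-b|^2\le N\Big(\frac2{\lambda^2}+\frac1{2\lambda}\Big)\mathbb Ey^2\le\frac{3N}{\lambda}\,\mathbb Ey^2 .$$
The coordinates of $e-b$ are exchangeable, and $e_N-b_N=S_\gamma f(x_N)-\hat f_\lambda(x_N)$. ∎

## APPENDIX C: PROOFS FOR SECTION 4

### C.1 PROOF OF LEMMA 4.1

Write $z=z_{l-1}(x)$. All conditional means below are taken given $x$ and the layers before $l$. Proposition 3.1 gives $|z|\to1$ in every $\|\cdot\|_r$. It also gives $\Pr(|z|<\frac12)=O(d^{-r})$ for every $r$.

**Step 1: Hidden outputs.** We show that, for $l\ge1$, the map $z_l$ carries degrees $0$ and $1$, with decoders that depend only on layers $1,\dots,l$.

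The map $z_0$ carries degree $1$, with decoder $I$. Suppose $B$ is a degree-$1$ decoder for $z_{l-1}$. Let $A$ have columns $\sqrt{2/w_l}\,B\theta_{l,i}$. Then
$$Az_l(x)=\frac2{w_l}\sum_i\langle\theta_{l,i},z\rangle_+\,B\theta_{l,i}$$
has conditional mean $Bz$. By (T1) and (T2), its fluctuation is $O(\sqrt{d/w_l})=o(1)$ in every $\|\cdot\|_r$. Also $\|A\|_r=O(\sqrt d)$.

For degree $0$, use the row vector $\sqrt{\pi/w_l}\,(1,\dots,1)$. Applied to $z_l(x)$, it has conditional mean $|z|$ and fluctuation $O(w_l^{-1/2})$.

**Step 2: Gates.** Let $a$ be one of the degrees claimed for layer $l$. If $l=1$, put $b=a$. If $l\ge2$, let $b$ be the odd member of $\{a,a+1\}$.

In both cases, $z_{l-1}^{\otimes b}$ carries degree $a$, with a decoder $B$ that depends only on earlier layers. For $l=1$ it is the identity. For $l\ge2$ it is a tensor product of $a$ degree-$1$ decoders and $b-a$ degree-$0$ decoders from Step 1.

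Let $\mathrm{He}_b(\theta)=(-1)^be^{|\theta|^2/2}\nabla^be^{-|\theta|^2/2}$ be the Hermite tensor. For $z\ne0$,
$$\mathbb E_\theta\big[\mathbf 1_{\{\langle\theta,z\rangle>0\}}\mathrm{He}_b(\theta)\big]=c_b\,(z/|z|)^{\otimes b}.$$
Here $c_0=\frac12$, and $c_b=\mathrm{He}_{b-1}(0)/\sqrt{2\pi}\ne0$ for odd $b$, in terms of the scalar Hermite polynomials. We also have $\mathbb E_\theta|B\,\mathrm{He}_b(\theta)|^2\le b!\,|B|^2$.

Let $A$ have columns $B\,\mathrm{He}_b(\theta_{l,i})/(c_b\sqrt{w_l})$. By (T2), $\|A\|_r=O(d^{a/2})$. By (T1) and (T2), $A\phi_l(x)$ is within $O(\sqrt{d^a/w_l})=o(1)$ of its conditional mean in every $\|\cdot\|_r$.

On the event $|z|\ge\frac12$, this mean is $|z|^{-b}Bz^{\otimes b}$, whose distance from $x^{\otimes a}$ tends to zero in every $\|\cdot\|_r$. On the complement, the mean has norm at most $|B|$. That event has probability smaller than every power of $1/d$, so it contributes $o(1)$. ∎

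### C.2 PROOF OF LEMMA 4.2

Suppose first that $\iota\le j\le k^*$. Since $L\ge2$ and $k_2\ge1$, we can write $j=\iota+a_1+\dots+a_L$ with each $a_l$ allowed by Lemma 4.1. So $\phi$ carries degree $j$, with some decoder $A$.

Let $f_i=\langle M_i,x^{\otimes j}\rangle$ be an orthonormal basis of $\mathcal Y_j$. By (T4), the $M_i$ are orthogonal and $|M_i|^2=O(N_j)$. Put $v_i=A^\top M_i$. Bessel's inequality gives
$$\frac1{N_j}\sum_i\mathbb E\big(\|f_i-F_{v_i}\|^2+\gamma|v_i|^2\big)\le C\,\mathbb E|A\phi(x)-x^{\otimes j}|^2+C\gamma\,\mathbb E|A|^2=o(1)+O(\gamma d^j).$$
By (1), this bounds $\mathbb E\operatorname{tr}(\Pi_j(I-S_\gamma))/N_j$. Proposition 3.2 transfers the bound to every unit $f\in\mathcal Y_j$.

It remains to treat $j=0$ with $\iota=1$. The map $u=\phi_1\otimes\dots\otimes\phi_L$ carries degree $1$, with a decoder $A$. Regard $A$ as a vector $v\in\mathbb R^P$. Then $F_v(x)=\langle x,Au(x)\rangle$, so $|F_v(x)-1|\le|Au(x)-x|$. Also $\mathbb E|v|^2=O(d)$. ∎

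### C.3 PROOF OF LEMMA 4.3

We first work with $\xi\sim N(0,I_d)$, and write $\|\cdot\|_{\rm g}$ and $\langle\cdot,\cdot\rangle_{\rm g}$ for the Gaussian $L^2$ norm and inner product. Let $J_a$ project onto the Hermite polynomials of total degree $a$. The noise operator is
$$T_\rho g(\xi)=\mathbb E_\zeta\,g\big(\rho\xi+\sqrt{1-\rho^2}\,\zeta\big)=\sum_a\rho^aJ_ag(\xi),\qquad\zeta\sim N(0,I_d).$$

For $l\ge1$, put $h_{l,i}(\xi)=G_l(\xi,i)$. These functions are unchanged by positive scaling of $\xi$. If $\iota=1$, put $h_{0,i}(\xi)=\xi_i$ for $i\in[d]$. If $\iota=0$, let layer $0$ consist of the single function $1$.

For a path $p=(p_0,\dots,p_L)$, put $h_p=\prod_lh_{l,p_l}$. Coordinate $p$ of $\phi(x)$ is then $\phi(x,p)=h_p(\sqrt d\,x)/\sqrt P$.

**Step 1: Smoothing nearly commutes with the product.** We claim that, uniformly for $0\le\rho\le\frac12$,
$$\frac1P\sum_p\mathbb E\Big\|T_\rho h_p-\prod_{l=0}^LT_\rho h_{l,p_l}\Big\|_{\rm g}^2=O(1/d).\tag{2}$$

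Let $\xi^{(a)}=\rho\xi+\sqrt{1-\rho^2}\,\zeta^{(a)}$, with independent standard Gaussian vectors $\zeta^{(1)},\zeta^{(2)},\dots$. For $a\ne b$, let $X_l(a,b)$ be the average over $i$ of $h_{l,i}(\xi^{(a)})h_{l,i}(\xi^{(b)})$. An average over paths factorises over layers. Expanding the square therefore shows that the left side of (2) equals
$$\mathbb E\prod_lX_l(1,2)-2\,\mathbb E\prod_lX_l(1,l+2)+\mathbb E\prod_lX_l(2l+1,2l+2).\tag{3}$$

Both $\langle\xi^{(a)},\xi^{(b)}\rangle/d$ and the cosine of this pair are $\rho^2+O(d^{-1/2})$ in every $\|\cdot\|_r$. In particular, the cosine leaves $[-\frac12,\frac12]$ with probability smaller than every power of $1/d$.

For $l\ge1$, the variable $X_l(a,b)$ lies in $[0,1]$ and equals $H_l$ at the normalised pair. The map $t_0\mapsto\kappa_0(t_{l-1})$ is Lipschitz on $[-\frac12,\frac12]$. So Proposition 3.1 shows that $X_l(a,b)$ is within $O(d^{-1/2})$ of a constant in every $\|\cdot\|_r$. The same holds for $l=0$. Hence
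$$\|X_l(a,b)-\mu_l\|_r=O(d^{-1/2}),\qquad\mu_l=\mathbb EX_l(a,b),$$
where $\mu_l$ is bounded and does not depend on the pair $(a,b)$.

Expand each product in (3) around the $\mu_l$. Terms with one centred factor have mean zero. Terms with two or more are $O(1/d)$, by Hölder's inequality. Each of the three expectations is thus $\prod_l\mu_l+O(1/d)$. This proves (2), without any independence between layers.

**Step 2: Removing the smoothing.** Expand each factor in Hermite polynomials. Since $J_j$ annihilates polynomials of degree below $j$,
$$g_p(\rho):=\rho^{-j}J_j\prod_lT_\rho h_{l,p_l}=\sum_{t\ge0}\rho^ts_{p,t},\qquad s_{p,t}=\sum_{a_0+\dots+a_L=j+t}J_j\prod_lJ_{a_l}h_{l,p_l}.$$
There are at most $(L+1)^{j+t}$ terms in $s_{p,t}$. By Hölder's inequality and (T2) with $r=2L+2$, each has norm at most $(2L+1)^{(j+t)/2}$. So the series converges absolutely for $\rho$ below a positive constant, uniformly in the weights, in $p$ and in $d$.

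Put $\eta=d^{-\epsilon/(4j)}$, and fix an integer $K\ge2j/\epsilon$. The $K$-th finite difference annihilates polynomials of degree below $K$. Therefore
$$\Big\|s_{p,0}-\sum_{i=1}^K(-1)^{i-1}\binom Ki\,g_p(i\eta)\Big\|_{\rm g}=O(\eta^K).$$
The coefficients in this sum add up to $1$. Also, $J_jh_p=\rho^{-j}J_jT_\rho h_p$ for every $\rho>0$. Applying (2) at $\rho=\eta,2\eta,\dots,K\eta$ gives
$$\frac1P\sum_p\mathbb E\|J_jh_p-s_{p,0}\|_{\rm g}^2=O\big(\eta^{-2j}/d+\eta^{2K}\big)=O(d^{-1+\epsilon/2}).\tag{4}$$

**Step 3: A small common subspace.** Consider a non-zero term of $s_{p,0}$. It has $a_0=\iota$. It also has $a_1$ zero or odd, because $h_{1,i}-\frac12$ is odd almost everywhere.

Put $b_1=k_1+2$, and $b_l=k_l+1$ for $l\ge2$. Since $\sum_la_l=j>k^*$, some $l\ge1$ has $a_l\ge b_l$. Hence every $s_{p,0}$ belongs to
$$\mathcal W=\operatorname{span}\big\{J_j\big((J_ah_{l,i})\,g\big):\ l\in[L],\ i\in[w_l],\ b_l\le a\le j,\ g\text{ a polynomial of degree}\le j-a\big\}.$$
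By Definition 2.1,
$$\dim\mathcal W=O\Big(\sum_lw_l\,d^{\,j-b_l}\Big)=o(d^j).$$

**Step 4: Returning to the sphere.** For $g\in\mathcal Y_j$, let $\tilde g$ be its homogeneous extension of degree $j$, rescaled so that $g\mapsto\tilde g$ is an isometry into Gaussian $L^2$. By (T4), $J_j\tilde g=\tilde g$. Separating the radius $R=|\xi|/\sqrt d$ from the direction gives
$$\langle h_p,\tilde g\rangle_{\rm g}=\nu_d\sqrt P\,\langle\phi(\cdot,p),g\rangle,\qquad\nu_d=\frac{\mathbb ER^{\,j+\iota}}{(\mathbb ER^{2j})^{1/2}}\to1 .$$

Let $Q$ project onto $\{g\in\mathcal Y_j:\tilde g\perp\mathcal W\}$. This space has codimension $o(N_j)$ in $\mathcal Y_j$. For an orthonormal basis $(g_i)$ of it, Bessel's inequality gives
$$\operatorname{tr}(Q\mathcal HQ)=\frac1{\nu_d^2P}\sum_{p,i}\langle J_jh_p-s_{p,0},\tilde g_i\rangle_{\rm g}^2\le\frac1{\nu_d^2P}\sum_p\|J_jh_p-s_{p,0}\|_{\rm g}^2 .$$

The construction of $Q$ commutes with orthogonal transformations of the input. So Proposition 3.2 applies to $Q$ and to $Q\mathcal HQ$. Together with (4), it gives
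$$\mathbb E\|f-Qf\|^2=o(1),\qquad\mathbb E\langle Qf,\mathcal HQf\rangle=O(d^{-j-1+\epsilon/2}).\tag{5}$$

For every $v$,
$$\langle F_v,f\rangle\le\|F_v\|\,\|f-Qf\|+|v|\,\langle Qf,\mathcal HQf\rangle^{1/2}.$$
Completing the square in $\|F_v\|$ yields
$$\|f-F_v\|^2\ge1-\|f-Qf\|^2-2|v|\,\langle Qf,\mathcal HQf\rangle^{1/2}.$$
By (5), the right side tends to $1$ in probability, uniformly over $|v|^2\le d^{j+1-\epsilon}$. The choice $v=0$ gives error $1$. ∎

## APPENDIX D: PROOFS FOR SECTION 5

### D.1 PROOF OF THEOREM 5.1

Put $\omega=\log d$, and note that $n\le P$ is polynomial in $d$. With probability tending to one, $|\langle x_s,x_{s'}\rangle|\le\omega/\sqrt d$ for all $s\ne s'$.

By Proposition 3.1 with large $r$ and a union bound, there is a constant $t_*<1$ such that the following also holds with probability tending to one. In each layer $l<L$, the vectors $z_l(x_s)$ are non-zero and their pairwise cosines lie in $[-t_*,t_*]$. Whenever we condition on the layers before $l$, we assume that those layers have this property.

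**Step 1: Oscillating test vectors.** Given the earlier layers, $Z_{l,i}(s)=q_l(x_s,i)/|z_{l-1}(x_s)|$ is standard Gaussian. Let $\psi_l(s)\in\mathbb R^{w_l}$ have entries $\sin(\omega Z_{l,i}(s))/\sqrt{w_l}$. Its norm is at most $1$.

For standard Gaussian $Z$, integration by parts gives
$$c_\omega:=\mathbb E\big[\sin(\omega Z)\mathbf 1_{\{Z>0\}}\big]=\frac{1+o(1)}{\sqrt{2\pi}\,\omega}.$$
If $Z$ and $Z'$ are jointly standard Gaussian with correlation in $[-t_*,t_*]$, then
$$\big|\mathbb E[\sin(\omega Z)\mid Z']\big|\le\delta:=e^{-\omega^2(1-t_*^2)/2}.\tag{6}$$
The number $\delta$ is smaller than every power of $1/d$.

By Hoeffding's inequality, $\langle\psi_l(s),\phi_l(x_{s'})\rangle$ deviates from its conditional mean by more than $\omega/\sqrt{w_l}$ with probability at most $2e^{-\omega^2/2}$. So, with probability tending to one, for all $1\le l<L$ and $s\ne s'$,
$$\langle\psi_l(s),\phi_l(x_s)\rangle\ge\frac1{3\omega},\qquad|\langle\psi_l(s),\phi_l(x_{s'})\rangle|\le\frac{2\omega}{\sqrt{w_l}} .$$

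**Step 2: The first $L-1$ layers.** Put
$$u_s=\bigotimes_{l=0}^{L-1}\phi_l(x_s),\qquad\psi_s=\phi_0(x_s)\otimes\bigotimes_{l=1}^{L-1}\psi_l(s).$$
Then $|\psi_s|\le1$. Multiplying the bounds above gives
$$\langle\psi_s,u_s\rangle\ge(3\omega)^{-L},\qquad\sum_{s'}\langle\psi_s,u_{s'}\rangle^2\le\tau:=1+(2\omega)^{2L}\,\frac{nw_L}P .$$

Let $U$ have columns $u_s$, and define
$$B=U^\top(I+UU^\top/\tau)^{-1}U .$$
Then $0\preceq B\preceq U^\top U$ and $B\preceq\tau I$. By the Cauchy–Schwarz inequality,
$$(3\omega)^{-2L}\le\langle\psi_s,u_s\rangle^2\le B_{ss}\;\psi_s^\top(I+UU^\top/\tau)\psi_s\le2B_{ss}.\tag{7}$$

**Step 3: The last layer.** Condition on the inputs and the first $L-1$ layers, which fixes $B$. For one neuron of layer $L$, let $g\in\{0,1\}^n$ list its gates on the examples. Let $\sigma\in\mathbb R^n$ list the corresponding values $\sin(\omega Z_{L,i}(s))$.

By (6), $\mathbb E\sigma g^\top$ is within $n\delta$ of $c_\omega I$ in operator norm, and $\mathbb E\sigma\sigma^\top\preceq2I$. For any unit $a\in\mathbb R^n$ and large $d$, it follows that
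$$\frac{c_\omega^2}4\le\big(\mathbb E\langle a,\sigma\rangle\langle a,g\rangle\big)^2\le2\,\mathbb E\langle a,g\rangle^2 .$$
Thus $\mathbb Egg^\top\succeq(c_\omega^2/8)I$.

Let $D_i$ be the diagonal matrix of the gates of neuron $i$ in layer $L$. Then
$$\mathbf H=\frac1{w_L}\sum_iD_iU^\top UD_i\succeq\frac1{w_L}\sum_iD_iBD_i .$$
The summands on the right are independent, and their total mean is the Hadamard product $(\mathbb Egg^\top)\odot B$. By the Schur product theorem and (7), this is at least $\mu I$, where
$$\mu=\frac{c_\omega^2}{16}(3\omega)^{-2L}\asymp\omega^{-2L-2}.$$
Each summand has operator norm at most
$$\frac\tau{w_L}=\frac1{w_L}+(2\omega)^{2L}\frac nP=O(\omega^{-2L-4}).$$
By (T3), $\lambda_{\min}(\mathbf H)\ge\mu/2$ except with conditional probability $ne^{-\Omega(\omega^2)}\to0$. ∎

### D.2 PROOF OF THEOREM 5.2

*(i)* Put $\gamma=\log d/(n+1)$, so that $\gamma d^m\to0$ and $\gamma d^{m+1}\to\infty$. By Proposition 3.3, it suffices to compare $S_\gamma f$ with $f_0=\Pi_{\le m}f$.

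Under either hypothesis, $f_0$ has degree at most $\min(m,k^*)$. By (1), Proposition 3.2 and Lemma 4.2,
$$\mathbb E\|(I-S_\gamma)f_0\|^2\le\mathbb E\langle f_0,(I-S_\gamma)f_0\rangle\to0 .$$
For $f_1=f-f_0$, use $S_\gamma^2\preceq\mathcal H/\gamma$, $\operatorname{tr}\mathcal H\le1$ and Proposition 3.2 to obtain
$$\mathbb E\|S_\gamma f_1\|^2\le\frac{\|f_1\|^2}{\gamma N_{m+1}}\to0 .$$

*(ii)* Let $\Phi$ have rows $\phi(x_s)^\top$ for $s\le n$. Then $\hat f_\lambda=F_v$ with $v=\Phi^\top(\mathbf H+\lambda I)^{-1}\mathbf y$, and
$$|v|^2\le\frac{|\mathbf y|^2}{\lambda+\lambda_{\min}(\mathbf H)} .$$
By Markov's inequality, $|\mathbf y|^2\le n\log d$ with probability tending to one. Hence $|v|^2\le d^{\beta+o(1)}$ simultaneously for all $\lambda\ge1$. If $n\le P/(\log d)^{4L+4}$, Theorem 5.1 gives the same bound for all $\lambda\ge0$. Apply Lemma 4.3 with $j=m$ and $\epsilon=(m+1-\beta)/2$. The infimum is at most $1$, since $\hat f_\lambda\to0$ as $\lambda\to\infty$. ∎

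### D.3 PROOF OF COROLLARY 5.1

The span of the NPFs is the range of $\mathcal H$. So $\Pi_V$ has an invariant law, and $I-\Pi_V\preceq I-S_\gamma$ for every $\gamma>0$. Taking $\gamma=d^{-k^*-1}$ in Lemma 4.2 and using Proposition 3.2 gives
$$\mathbb E\|(I-\Pi_V)\Pi_{\le k^*}f\|^2\to0 .$$
Since $\operatorname{tr}\Pi_V\le P$, Proposition 3.2 also gives
$$\mathbb E\|\Pi_V(f-\Pi_{\le k^*}f)\|^2\le\frac{P}{N_{k^*+1}}\,\|f\|^2\to0 .$$
Together these prove the claim. ∎
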